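# Computational Limits of Unified MPCA and MCCA for Block-wise Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The unified approach to multi-source principal component analysis (MPCA) and multiple-set canonical correlation analysis (MCCA) minimizes a mixture of two residual sums with weights $\alpha$ and $1-\alpha$. Jiang et al. apply it to block-wise missing data by imputing first. We ask how close any polynomial-time method can come to the minimum of this criterion on the observed data. The analysis is worst-case, omits roughness penalties, and treats the number of components as part of the input. With two sources and one missing block, the problem is exactly solvable at $\alpha=0$ and can be approached within a factor 2 at $\alpha=1$. We prove that for every fixed rational $0<\alpha<1$ it is NP-hard to approximate within any factor polynomial, or even exponential, in the sample size. For $Q$ sources, least-squares conditional mean imputation achieves the factor $9Q\kappa$, where $\kappa$ measures extrapolation beyond the complete cases. With five sources and $0<\alpha<1$, achieving $\kappa^\gamma$ is NP-hard for every $\gamma<1$.

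*Key words and phrases:* Block-wise imputation, hardness of approximation, multi-source principal component analysis, multiple-set canonical correlation analysis.

## 1. Introduction

Medical cohorts often record images, gene expression and biomarkers on overlapping sets of subjects. Components that summarize such data should reproduce each source and also be shared across sources. Hwang et al. (2013) combined these aims in one least-squares criterion, and Choi et al. (2017) gave a functional version. For complete data, the criterion is minimized by one eigendecomposition.

Jiang et al. (preprint) extended the criterion to hybrid data. When blocks are missing, they impute by conditional means or by the method of Xue and Qu (2021), and then use the same eigendecomposition. Their scores are therefore fitted partly to imputed values. The natural improvement would be to fit the observed values alone, exactly or nearly so. This article studies how far that improvement is possible.

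For MCCA alone, missing rows still lead to an eigenproblem (van de Velden and Bijmolt (2006)). For PCA alone, Gillis and Glineur (2011) proved NP-hardness with arbitrary missing entries. Hardt et al. (2014) and Chawin and Haviv (2025) proved hardness of approximate matrix completion. These reductions use missing patterns whose complexity grows with the instance. Lai et al. (2024) proved hardness of general quadratic optimization over subspaces.

For simple block patterns, good algorithms for PCA are known. Razenshteyn et al. (2016) obtain a $(1+\eta)$-approximation in time exponential only in a polynomial of the rank and $1/\eta$. Musco et al. (2021) and Woodruff and Yasuda (2024) obtain polynomial time by relaxing the rank. One might expect a mixture of MPCA and MCCA to behave as well as its two ingredients. We show that it does not.

Our contributions are threefold. Firstly, one missing block makes the mixture inapproximable, although both endpoints remain tractable, and the obstruction persists when the running time may depend arbitrarily on the number of components. Secondly, we give a deterministic guarantee for imputation followed by eigendecomposition, linear in an extrapolation index $\kappa$. Thirdly, with five sources, the exponent of $\kappa$ in this guarantee cannot be lowered unless P = NP.

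Sections 2 and 3 define the criterion and the imputation procedure. Section 4 states the results, Section 5 constructs the hard data sets, and Section 6 concludes. All proofs are in the Supplementary Material at the end.

## 2. Component Model for Block-wise Missing Data

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $A^+$ for the pseudoinverse, $\operatorname{col}A$ for the column space, and $(A;B)$ for $A$ stacked on $B$.

### 2.1 The Unified Criterion on the Observed Data

There are $N$ subjects and $Q$ sources. Source $j$ is observed on the set $O_j$ of subjects and has data matrix $Z_j\in\mathbb R^{|O_j|\times T_j}$. Every subject has at least one source. For $F\in\mathbb R^{N\times M}$ with $F'F=I_M$, let $F_{O_j}$ consist of its rows in $O_j$, and put

$$
\phi_{\rm P}(F)=\sum_{j=1}^Q\min_h\|Z_j-F_{O_j}h\|_F^2,\qquad
\phi_{\rm C}(F)=\sum_{j=1}^Q\min_v\|F_{O_j}-Z_jv\|_F^2,
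$$

$$
\phi_\alpha(F)=\alpha\,\phi_{\rm P}(F)+(1-\alpha)N\phi_{\rm C}(F),\qquad
\phi_\alpha^*=\inf_{F'F=I}\phi_\alpha(F).
$$

Up to a constant factor, this is criterion (2.1) of Jiang et al. for vector sources, with scores $\sqrt N F$ and sums restricted to what was observed. A functional source, represented by its retained univariate scores, enters in the same way when the smoothing parameters are zero.

### 2.2 Missing Patterns and Approximation Ratio

In a *star design*, every subject has either all sources or exactly one. The simplest case is the *one-block design*: $Q=2$, and only source 2 is ever missing.

An algorithm receives rational data and $M$. It has *ratio* $\varrho$ if its output always satisfies $\phi_\alpha(F)\le\varrho\,\phi_\alpha^*$. The criterion depends only on $\operatorname{col}F$, so in the lower bounds the output may be any rational basis of this space. From such a basis, $\phi_\alpha$ can be evaluated exactly in polynomial time. The upper bounds are stated for exact eigendecompositions.

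## 3. Conditional Mean Imputation and the Extrapolation Index

Let $Z_0=[Z_{01},\ldots,Z_{0Q}]$ hold the data of the $N_0$ complete subjects. We consider the least-squares form of conditional mean imputation (Buck (1960)).

**Step 1. Impute.** Suppose an incomplete subject has the observed row $z_S$ on the sources in $S$, and let $Z_{0S}$ be the matching columns of $Z_0$. Replace the subject's row by $z_SZ_{0S}^+Z_0$. The filled-in matrix is then $\hat Z=EZ_0$, where $E$ is the identity on the complete subjects and has the rows $z_SZ_{0S}^+$ elsewhere.

**Step 2. Extract components.** Let $\hat F$ consist of $M$ leading orthonormal eigenvectors of

$$
\sum_{j=1}^Q\left\{\alpha\hat Z_j\hat Z_j'+(1-\alpha)N\hat Z_j\hat Z_j^+\right\}.
$$

This is eigenproblem (2.4) of Jiang et al.

If every $z_S$ lies in the row space of its $Z_{0S}$, Step 1 preserves the observed values. In that case we define the *extrapolation index*

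$$
\kappa=\|E\|^2=\max_{Z_0v\ne0}\frac{\|\hat Zv\|^2}{\|Z_0v\|^2},
$$

where the second expression assumes $Z_0\neq0$. Otherwise we set $\kappa=\infty$.

## 4. Theoretical Properties

We first record that the endpoints are tractable, whatever the value of $\kappa$.

**Proposition 1.** *(a) For every design, $\phi_0$ is minimized by one eigendecomposition.*

*(b) For a star design with $M\le N_0$ and any $\eta>0$, $Q+1$ singular value decompositions and elementary linear algebra give $F$ with $\phi_1(F)\le2\phi_1^*+\eta$.*

Part (a) is essentially due to van de Velden and Bijmolt (2006). Part (b) combines the tall–wide idea of Bai and Ng (2021) with the truncation bound of De Lathauwer et al. (2000). Our main result shows that nothing comparable holds between the endpoints.

**Theorem 1.** *Fix a rational $\alpha\in(0,1)$, a positive integer $C$, and $0\le\gamma<1/10$. Consider one-block designs with $\kappa<\infty$.*

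*(a) Unless P = NP, no polynomial-time algorithm has ratio $2^{N^C}\kappa^\gamma$.*

*(b) Unless P = NP, none has ratio $N^C\kappa^\gamma$, even when all numerators and denominators in the data are bounded by a polynomial in $N$ that depends on $\alpha$, $C$ and $\gamma$.*

*(c) Unless FPT = W[1], both conclusions extend to running time $f(M)$ times a polynomial in the input length, for any computable $f$.*

The theorem covers every efficient way of producing scores, with or without imputation. Taking $\gamma=0$ shows that a useful guarantee must depend on the data, and not just on their dimensions. The next theorem provides one.

**Theorem 2.** *For every design with $\kappa<\infty$ and every $\alpha\in[0,1]$, the procedure of Section 3 satisfies*

$$
\phi_\alpha(\hat F)\le9Q\kappa\,\phi_\alpha^*.
$$

For example, consider i.i.d. subjects in fixed dimension, with a finite nonsingular second-moment matrix $\Sigma$. Let patterns be missing completely at random, with a proportion $p<1$ of incomplete subjects. Then $Z_0'Z_0/N\to(1-p)\Sigma$, while the limit of $\hat Z'\hat Z/N$ is at most $\Sigma$. Hence $\limsup\kappa\le1/(1-p)$ almost surely.

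**Theorem 3.** *For star designs with five sources and $\kappa<\infty$, all conclusions of Theorem 1 hold for every $0\le\gamma<1$.*

Thus, with five sources, the simple procedure of Section 3 already has the best exponent of $\kappa$ available in polynomial time, unless P = NP. On the same designs, the two endpoints have ratios 1 and 2.

**Corollary 1.** *Theorems 1 and 3 remain true if every variable is centered within every pattern group and the proportion of incomplete subjects is below any fixed $p>0$. Theorem 1 also holds for any fixed $Q\ge2$ when each subject is either complete or has one prescribed nonempty incomplete pattern.*

A low missing rate therefore gives no worst-case protection. The second statement applies, for example, to the complete pattern together with any other pattern in the ADNI table of Jiang et al.

## 5. Construction of the Hard Data Sets

### 5.1 Five Linear Maps Attached to a Graph

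We reduce from Multicolored Clique. The input is a graph $\mathcal G$ whose vertex set $V$ is split into $r\ge2$ colors, with no edge inside a color. Deciding whether it has an $r$-clique is NP-complete, and W[1]-hard with parameter $r$ (Fellows et al. (2009)). We may assume that every two colors are joined by an edge.

Index the coordinates of $\mathbb R^n$ by the vertices and edges of $\mathcal G$. They fall into $k=r+\binom r2=\binom{r+1}2$ classes, one for each color and one for each pair of colors. Let $\Omega$ be the $k\times n$ indicator matrix of the classes, and let $D=\operatorname{diag}(1,\ldots,n)$. Orient the edges, and define $W:\mathbb R^n\to\mathbb R^V$ by $We_a=e_a$ for a vertex $a$ and $We_{ab}=e_a-e_b$ for an edge $ab$.

For $z=(x,y)\in\mathbb R^{2n}$, put

$$
L_1z=x,\quad L_2z=y,\quad L_3z=x-y,\quad L_4z=y-Dx,\quad L_5z=Wx,
$$

and let $m_1=\cdots=m_4=k$ and $m_5=r$. Throughout,

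$$
\delta=\frac1{100n^5},\qquad \tau=10n^2,\qquad \varepsilon=\frac{\delta}{44\tau^2}.
$$

**Lemma 1.** *Let $K\subset\mathbb R^{2n}$ have dimension $2k$. Suppose that, for each $i$, it contains a subspace $K_i$ of dimension $2k-m_i$ on which $\|L_iz\|\le\delta\|z\|$. Then $\mathcal G$ has an $r$-clique.*

Encoding an operator by four subspaces goes back to Gelfand and Ponomarev (1972), and the richness of such subspace problems is known from Reineke (2013). The final counting step resembles the reduction from Clique for the spark of a matrix; see Tillmann and Pfetsch (2014). Our main task is to make the unified criterion impose all five conditions when only one block is missing.

### 5.2 Two Sources and One Missing Block

Let $t\ge2$ be an integer and $M=4k+r$. Consider vectors $\xi=(u,w)$ with $u=(u_1,\ldots,u_5)$ and $w=(w_1,\ldots,w_5)$, where $u_i\in\mathbb R^{m_i}$ and $w_i$ lies in the codomain of $L_i$. Let $\Omega_i=\Omega$ for $i\le4$, and let $\Omega_5$ be the $r\times|V|$ indicator matrix of the colors. Define

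$$
\Psi z=\big((\Omega_iL_iz)_i,\ (L_iz)_i\big),\qquad \pi\xi=(w_1,w_2),\qquad \Lambda=I-\Psi\pi,
$$

$$
A\xi=(u_1,u_2),\qquad R\xi=(t^{-i}w_i)_i .
$$

Let $\Delta$ and $\Gamma$ be the diagonal matrices acting by

$$
\Delta:(u_i,w_i)\mapsto(t^{11-i}u_i,\ t^iw_i),\qquad
\Gamma:(u_i,w_i)\mapsto t^{-11-i}(u_i,w_i).
$$

The data have five row blocks:

$$
Z_1=B\Gamma,\qquad
B=\begin{pmatrix}I\\ t\Lambda\\ tA\\ R\\ \Delta\end{pmatrix},\qquad
Z_2=\begin{pmatrix}t^{-11}I&0&0\\0&t^{-11}I&0\\0&0&t^{-10}I\\0&0&0\\ *&*&*\end{pmatrix},
$$

where the stars mark the missing block.

The mechanism is as follows. Good scores correspond to a subspace $\{w=Xu\}$. The MPCA residual of source 1 charges the block $X_{li}$ with weight $t^{l-i-11}$, and the MCCA residual of source 2 charges it with weight $t^{i-l-11}$. Either term alone makes $X$ nearly block triangular. Together they make it nearly block diagonal, which imposes five separate rank bounds. The MPCA residual of source 2 then ties the five blocks to one subspace $K$.

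### 5.3 Five Sources

Let $M=2k$, and let $\Omega_{\rm e}$ consist of the rows of $\Omega$ for the edge classes. Define

$$
A_1z=\Omega y,\qquad A_2z=A_3z=A_4z=\Omega x,\qquad A_5z=(\Omega_{\rm e}x,\ \Omega y),
$$

and put $H_i=(L_i;A_i)$.

A *transversal* $S$ contains one coordinate from each class. Let $J$ be its $n\times k$ selection matrix, so that $\Omega J=I$. Put

$$
Y_1(S)=(0;J),\quad Y_2(S)=(J;0),\quad Y_3(S)=(J;J),\quad Y_4(S)=(J;DJ).
$$

Let $Y_5(S)$ have the columns $(e_{ab}-e_a+e_b;\,0)$ for the edges $ab\in S$ in class order, followed by the columns of $(0;J)$. For every transversal,

$$
H_iY_i(S)=(0;I_{2k-m_i}). \tag{5.1}
$$

Fix any transversal $S_0$ and an integer $t\ge2$. There are $2n$ complete subjects, and group $i$ has only source $i$. With the complete subjects listed first, set

$$
Z_i=\begin{pmatrix}I_{2n}\\ tH_i\end{pmatrix}\big[\,t^{-2}Y_i(S_0),\ \ t^{-3}I_{2n}\,\big],\qquad i=1,\ldots,5.
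$$

### 5.4 The Gap

In both constructions, $N$ is of order $n$ and does not depend on $t$, and $M$ depends only on $r$.

**Proposition 2.** *Put $b=10$ for Section 5.2 and $b=1$ for Section 5.3. There is an absolute constant $C_0$ such that:*

*(a) $\kappa\le C_0n^4t^{2b}$.*

*(b) If $\mathcal G$ has an $r$-clique, some $F$ satisfies $\phi_{\rm P}(F)+N\phi_{\rm C}(F)\le C_0n^5t^{-2b-2}$.*

*(c) If some $F$ satisfies $\max\{\phi_{\rm P}(F),\phi_{\rm C}(F)\}\le\varepsilon^2t^{-2b}$, then $\mathcal G$ has an $r$-clique.*

## 6. Conclusions

Assuming P ≠ NP, we have identified two limits on improving component extraction under the unified criterion with $0<\alpha<1$.

(i) The eigen-solution for complete data has no efficient counterpart once one block is missing, even up to a factor exponential in $N$.

(ii) With five sources, least-squares imputation already has the optimal exponent of $\kappa$.

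These are worst-case statements about relative error in the residual criterion. The hard data sets have a growing number of components, several scales, and incomplete subjects unlike the complete ones. They do not contradict the model-based convergence rates of Jiang et al. For one missing block, we only locate the optimal exponent of $\kappa$ in $[1/10,1]$. Its exact value, and the least number of sources that forces the exponent 1, remain open.

## Supplementary Material

### S1. Proof of Lemma 1

Let $P_U$ be the orthogonal projection onto $U$, and let $\sigma_l$ denote the $l$th largest singular value. For subspaces of equal dimension, $d(U,U')=\|P_U-P_{U'}\|$ equals the largest distance from a unit vector of either subspace to the other. The hypothesis gives $\sigma_{m_i+1}(L_iP_K)\le\delta$.

**Step 1. $K$ is close to some $U\times U$.** Let $U_1$ be the $x$-projection of $K_2$, and let $U_2$ be the $y$-projection of $K_1$. Both have dimension $k$. For $(x,y)\in U_1\times U_2$, add the lift of $x$ to $K_2$ and the lift of $y$ to $K_1$. The sum lies in $K$ and is within $2\delta\|(x,y)\|$ of $(x,y)$. Hence $d(K,U_1\times U_2)\le2\delta$.

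For $z=(x,y)\in K_3$, we have $\|z\|\le\sqrt2\|x\|+\delta\|z\|$, so $\|z\|\le2\|x\|$. Thus the $x$-projection $U$ of $K_3$ has dimension $k$. Moreover, $x$ is within $2\delta\|z\|$ of $U_1$ and within $3\delta\|z\|$ of $U_2$. Therefore $d(U,U_1)$ and $d(U,U_2)$ are at most $6\delta$, and $d(K,U\times U)\le8\delta$.

Write $P=P_U$. Since $\|L_4\|\le2n$ and $\|W\|\le n$, Weyl's inequality gives

$$
\sigma_{k+1}([-DP,\ P])\le17n\delta,\qquad \sigma_{r+1}(WP)\le9n\delta.
$$

**Step 2. $U$ is close to a coordinate subspace.** Multiply $[-DP,\ P]$ on the right by $\left(\begin{smallmatrix}I&0\\PDP&I\end{smallmatrix}\right)$, whose norm is at most $2n$. The product is $[-(I-P)DP,\ P]$. Its nonzero singular values are $k$ ones together with those of $(I-P)DP$. Since $34n^2\delta<1$, it follows that

$$
\|DP-PD\|=\|(I-P)DP\|\le34n^2\delta.
$$

The $(i,j)$ entry of $DP-PD$ is $(i-j)P_{ij}$. So the off-diagonal part of $P$ has Frobenius norm at most $34n^{5/2}\delta$. By Weyl's inequality, $k$ diagonal entries of $P$ are within this distance of 1, and the others are within it of 0. Hence there is a set $S$ of $k$ coordinates whose projection $P_S$ satisfies $\|P-P_S\|\le68n^{5/2}\delta$. Consequently,

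$$
\sigma_{r+1}(WP_S)\le77n^{7/2}\delta<1/n.
$$

**Step 3. $S$ yields a clique.** Add a vertex adjacent to all of $V$, and identify each old vertex with its edge to the new one. The coordinates are now the edges of a simple graph. The matrix $W$ is its signed incidence matrix with one row deleted, so $W$ is totally unimodular.

A nonsingular submatrix of order $r+1$ would have an inverse with entries in $\{0,\pm1\}$. Its least singular value would be at least $1/(r+1)\ge1/n$. Step 2 therefore gives $\operatorname{rank}(WP_S)\le r$.

Suppose the connected components formed by the edges in $S$ have $s_1+1,s_2+1,\ldots$ vertices. This rank equals $\sum s_l$, so

$$
\binom{r+1}2=|S|\le\sum_l\binom{s_l+1}2\le\binom{r+1}2 .
$$

Equality forces a single complete component on $r+1$ vertices. At least $r$ of them belong to $\mathcal G$. ∎

### S2. Proof of Proposition 2 for One Missing Block

Put $\theta=t^{-10}$. Subscripts $u$ and $w$ denote the corresponding diagonal blocks. From $\|L_i\|\le2n$ and $\|\Omega_i\|\le\sqrt n$, we get $\|\Psi\|\le7n^{3/2}\le\tau$. Also $\|\Delta\xi\|\ge t\|\xi\|$ and $\|A\|,\|R\|\le1$. Hence

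$$
\|B\xi\|\le\tau\|\Delta\xi\|,\qquad \|\Delta\|=\theta^{-1},\qquad \Delta_w\Gamma_w=t^{-11}I. \tag{S.1}
$$

The matrix $G=\Delta_u\Gamma_u$ multiplies $u_i$ by $t^{-2i}$, so $\|G\|\le1$ and $\|G^{-1}\|=\theta^{-1}$.

**Part (a).** Let $B_0$ consist of the first four row blocks of $B$. It contains the identity, so it has full column rank and $\|B_0^+\|\le1$. Thus $E=(I;\Delta B_0^+)$ and $\kappa\le1+t^{20}$.

**Part (b).** Let $S$ consist of the vertices and edges of a clique. Let $J$ be its selection matrix, and let $J_V$ be the $|V|\times r$ selection matrix of its vertices. Put $X=\operatorname{diag}(J,J,J,J,J_V)$, and take $F$ to be an orthonormal basis of $\operatorname{col}\{B(I;X)\}$.

The MCCA residual of source 1 is zero, and that of source 2 is the fourth row block of $F$. For $\xi=(u,Xu)$,

$$
\|R\xi\|^2=\sum_it^{-2i}\|u_i\|^2\le t^{-22}\|\Delta\xi\|^2\le t^{-22}\|B\xi\|^2.
$$

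Hence $\phi_{\rm C}(F)\le Mt^{-22}$.

Fit $Z_1$ by $B\left(\begin{smallmatrix}I&0\\X&0\end{smallmatrix}\right)\Gamma$. Because $X\Gamma_u=\Gamma_wX$, the residual is $B\Gamma\left(\begin{smallmatrix}0&0\\-X&I\end{smallmatrix}\right)$. By (S.1), its norm is at most $\sqrt2\tau t^{-11}$.

For source 2, put $Y=\Psi\operatorname{diag}(J,J)$. If $x$ and $y$ are supported on $S$, then $L_iz\in\operatorname{col}X_{ii}$ for each $i$. For $i=5$, this uses the fact that $S$ contains the endpoints of its edges. Thus $L_iz=X_{ii}\Omega_iL_iz$, and $\operatorname{col}Y\subset\operatorname{col}(I;X)$. Also $\Lambda Y=0$, $AY=I$ and $\|Y\|\le\tau$.

Fit the last column block of $Z_2$ by $t^{-11}B_0Y$, leaving the residual $-t^{-11}(Y;0;0;RY)$. Fit the other columns by zero. The whole residual has norm at most $2\tau t^{-11}$. Hence $\phi_{\rm P}(F)\le8N\tau^2t^{-22}$, which proves (b).

**Part (c).** Each of the four minimal residuals has norm at most $\varepsilon\theta$.

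*Step 1. The MCCA residuals.* Source 1 gives a matrix $\Xi$ with $\|F-B\Xi\|\le\varepsilon\theta$. For $a\in\mathbb R^M$ and $\xi=\Xi a$, (S.1) gives

$$
\|a\|\le2\|B\xi\|\le2\tau\|\Delta\xi\|,\qquad
\|Fa-B\xi\|\le\varepsilon\theta\|a\|\le2\tau\varepsilon\|\xi\|. \tag{S.2}
$$

In particular, $U=\operatorname{col}\Xi$ has dimension $M$. Source 2 shows that the fourth row block of $F$ has norm at most $\varepsilon\theta$. Therefore

$$
\|R\xi\|\le2\varepsilon\theta\|a\|\le4\tau\varepsilon\theta\|\Delta\xi\|,\qquad \xi\in U. \tag{S.3}
$$

*Step 2. Blocks below the diagonal.* The optimal loading for source 1 is $h=F'Z_1$, and $\|h\|\le\|B\Gamma\|\le\tau$. Thus $\|Z_1-B\Xi h\|\le2\tau\varepsilon\theta$. Restricting to the last row block and the $u$-columns gives

$$
\Delta\Xi h_u=(G+C_u;\ C_w),\qquad \|C_u\|,\|C_w\|\le2\tau\varepsilon\theta.
$$

Since $\|G^{-1}C_u\|\le1/2$, we may multiply on the right by $(I+G^{-1}C_u)^{-1}$. This shows that $U=\{(u,Xu)\}$ for a matrix $X$ with

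$$
\Delta_wX\Gamma_u=C_w(I+G^{-1}C_u)^{-1},\qquad \|\Delta_wX\Gamma_u\|\le4\tau\varepsilon\theta. \tag{S.4}
$$

The $(l,i)$ block on the left is $t^{l-i-11}X_{li}$. Hence $\|X_{li}\|\le4\tau\varepsilon$ for $l>i$.

*Step 3. Blocks above the diagonal.* By (S.4),

$$
\|\Delta_wX\Delta_u^{-1}\|=\|\Delta_wX\Gamma_uG^{-1}\|\le4\tau\varepsilon\le1.
$$

So $\|\Delta\xi\|\le2\|\Delta_uu\|$ on $U$. Applying (S.3) with $u$ supported on block $i$ gives

$$
t^{-l}\|X_{li}u_i\|\le8\tau\varepsilon\,t^{1-i}\|u_i\|.
$$

Hence $\|X_{li}\|\le8\tau\varepsilon$ for $l<i$. Together with Step 2, this yields

$$
\|w_l-X_{ll}u_l\|\le16\tau\varepsilon\|\xi\|,\qquad \xi\in U,\quad l=1,\ldots,5. \tag{S.5}
$$

*Step 4. The subspace $K$.* Let $F_\Lambda$ and $F_A$ be the second and third row blocks of $F$. Consider the MPCA fit of the last column block of $Z_2$, divided by $\theta$. It gives an $M\times2k$ matrix $g$ with $\|F_\Lambda g\|\le\varepsilon$ and $\|F_Ag-I\|\le\varepsilon$. So $g$ is injective, and $\|F_\Lambda a\|\le2\varepsilon\|F_Aa\|$ for $a\in\operatorname{col}g$.

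The subspace $U'=\operatorname{col}(\Xi g)$ has dimension $2k$. For $\xi\in U'$, (S.2) gives

$$
t\|\Lambda\xi\|\le\{2\varepsilon(t+2\tau\varepsilon)+2\tau\varepsilon\}\|\xi\|.
$$

With $z=\pi\xi$, it follows that $\|\xi-\Psi z\|\le6\tau\varepsilon\|\xi\|$, and hence $\|\xi\|\le2\tau\|z\|$. Thus $K=\pi U'$ has dimension $2k$.

The vectors of $U'$ with $u_l=0$ form a subspace of dimension at least $2k-m_l$. On this subspace, (S.5) gives

$$
\|L_lz\|\le\|w_l\|+\|\xi-\Psi z\|\le22\tau\varepsilon\|\xi\|\le44\tau^2\varepsilon\|z\|=\delta\|z\|.
$$

Lemma 1 applies. ∎

### S3. Proof of Proposition 2 for Five Sources

We use $\|H_i\|\le\tau$ and $\|Y_i(S)\|\le\tau$.

**Part (a).** Each $Z_{0i}$ has full row rank, and the data of group $i$ are $tH_iZ_{0i}$. Hence $E=(I;tH_1;\ldots;tH_5)$ and $\|E\|\le3t\tau$.

**Part (b).** Let $S$ consist of the vertices and edges of a clique, and let $K=\mathbb R^S\times\mathbb R^S$. All columns of every $Y_i(S)$ lie in $K$. Take $F$ to be an orthonormal basis of $EK$. Then $\phi_{\rm C}(F)=0$.

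Fit the first column block of $Z_i$ by $t^{-2}(I;tH_i)Y_i(S)$. By (5.1), the residual is $t^{-2}(Y_i(S_0)-Y_i(S);\,0)$. Fit the second block by zero. Each of these residuals has norm at most $2\tau t^{-2}$, so $\phi_{\rm P}(F)\le40N\tau^2t^{-4}$.

**Part (c).** Each minimal residual has norm at most $\varepsilon/t$. Let $F_0$ and $F_i$ be the rows of $F$ for the complete subjects and for group $i$.

The MCCA residual of source $i$ gives

$$
\|F_i-tH_iF_0\|\le(1+t\tau)\varepsilon/t\le2\tau\varepsilon.
$$

Hence $\|F-EF_0\|\le1/2$. For $a\in\mathbb R^{2k}$ and $z=F_0a$, we obtain

$$
\|a\|\le2\|Ez\|\le6t\tau\|z\|,\qquad \|F_ia-tH_iz\|\le12t\tau^2\varepsilon\|z\|. \tag{S.6}
$$

So $K=\operatorname{col}F_0$ has dimension $2k$.

On group $i$, the first column block of $Z_i$ is $t^{-1}(0;I)$. Its MPCA fit gives a matrix $g_i$ with $\|F_ig_i-(0;I)\|\le\varepsilon$. Thus $g_i$ has rank $2k-m_i$. For $a\in\operatorname{col}g_i$, the upper block of $F_ia$ has norm at most $2\varepsilon$ times that of the lower block. By (S.6), every $z\in\operatorname{col}(F_0g_i)$ satisfies

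$$
\|L_iz\|\le\{2\varepsilon(\tau+12\tau^2\varepsilon)+12\tau^2\varepsilon\}\|z\|\le26\tau^2\varepsilon\|z\|\le\delta\|z\|.
$$

Lemma 1 applies. ∎

### S4. Proofs of Theorems 1 and 3 and Corollary 1

**Theorems 1 and 3.** In either theorem, $b\gamma<1$. Suppose an algorithm has ratio $\varrho\kappa^\gamma$, where $\varrho$ is $N^C$ or $2^{N^C}$. Put

$$
\beta=\min(\alpha,1-\alpha)\,\varepsilon^2t^{-2b}.
$$

If there is no clique, Proposition 2(c) shows that every output has $\phi_\alpha>\beta$. If there is a clique, parts (a) and (b) show that the output has

$$
\phi_\alpha\le\varrho\,(C_0n^4t^{2b})^\gamma\,C_0n^5t^{-2b-2}.
$$

Since $\varepsilon^{-2}=O(n^{18})$, this is at most $\beta/2$ once $t^{2-2b\gamma}\ge C_1\varrho n^{27}$, for a constant $C_1$ depending on $\alpha$. Comparing the output value with $\beta$ then decides Multicolored Clique. It does so even if an additional additive error $\beta/2$ is allowed.

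For $\varrho=2^{N^C}$, we can choose $\log t$ polynomial in $n$, which proves (a). For $\varrho=N^C$, we can choose $t$ itself polynomial in $n$, which proves (b). Since $M$ depends only on $r$, the reduction also proves (c). ∎

**Corollary 1.** Split a subject with row $z$ into $4m^2$ subjects of the same pattern, half with row $z/(2m)$ and half with row $-z/(2m)$. Use $m=1$ for incomplete subjects and a sufficiently large constant $m$ for complete ones. The new data are centered and have the required missing rate.

This operation applies an isometry $\mathcal S$ to the subject coordinates. It preserves $\kappa$, and $\mathcal SF$ has the same $\phi_{\rm P}$ and $\phi_{\rm C}$ as $F$.

Conversely, let $\tilde F$ be feasible for the new data, with $\phi_{\rm C}(\tilde F)\le3/4$. Every subject has an observed source, so $\|(I-\mathcal S\mathcal S')\tilde F\|_F^2\le3/4$. Hence all singular values of $\mathcal S'\tilde F$ are at least $1/2$. Applying $\mathcal S'$ does not increase any residual. Orthonormalizing then preserves $\phi_{\rm P}$ and multiplies $\phi_{\rm C}$ by at most 4. Proposition 2 therefore holds with different constants.

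For the second statement, use a copy of $Z_1$ for each source in the prescribed pattern and a copy of $Z_2$ for each other source. This preserves $\kappa$ and multiplies the criterion by a factor between 1 and $Q$. ∎

### S5. Proof of Theorem 2

Let $\hat\phi_\alpha$, $\hat\phi_{\rm P}$ and $\hat\phi_{\rm C}$ be the complete-data criteria for $\hat Z$. The matrix $\hat F$ minimizes $\hat\phi_\alpha$. Deleting the imputed rows only reduces residuals, so $\phi_\alpha(\hat F)\le\hat\phi_\alpha(\hat F)$.

Take any feasible $F$, with optimal coefficients $h_j$ and $v_j$, and write $c=\phi_{\rm C}(F)$. Let $F_0$ be its complete-case rows, and put $\tilde F=EF_0$. Since $\hat Z_j=EZ_{0j}$,

$$
\sum_j\|\hat Z_j-\tilde Fh_j\|_F^2\le\kappa\,\phi_{\rm P}(F),\qquad
\sum_j\|\tilde F-\hat Z_jv_j\|_F^2\le\kappa c.
$$

On the rows in $O_j$, we have $\tilde F-F=(\tilde F-\hat Z_jv_j)-(F-Z_jv_j)$. The sets $O_j$ cover all subjects, so

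$$
\|\tilde F-F\|_F\le\sqrt{\kappa c}+\sqrt c\le2\sqrt{\kappa c}.
$$

Let $\bar F$ be an orthonormal polar factor of $\tilde F$. It is a nearest feasible matrix to $\tilde F$, so $\|\bar F-\tilde F\|_F\le2\sqrt{\kappa c}$. Its column space contains that of $\tilde F$. Therefore

$$
\hat\phi_{\rm P}(\bar F)\le\kappa\,\phi_{\rm P}(F),\qquad
\hat\phi_{\rm C}(\bar F)\le(1+2\sqrt Q)^2\kappa c\le9Q\kappa c.
$$

Hence $\phi_\alpha(\hat F)\le\hat\phi_\alpha(\bar F)\le9Q\kappa\,\phi_\alpha(F)$. Taking the infimum over $F$ completes the proof. ∎

### S6. Proof of Proposition 1

(a) We have $\phi_{\rm C}(F)=\operatorname{tr}(F'LF)$, where $L$ is the sum of the matrices $I-Z_jZ_j^+$, each padded with zeros outside $O_j$. Take eigenvectors for the $M$ smallest eigenvalues of $L$.

(b) Write $Z_j=(Z_{0j};Z_{1j})$, with complete subjects first. Let $U$ hold $M$ leading left singular vectors of $Z_0$. Let $V_j$ hold $\min(M,T_j)$ leading right singular vectors of $Z_j$. Choose $G_j$ of full column rank arbitrarily close to $U'Z_{0j}V_j$.

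Use the loadings $G_jV_j'$, the scores $U$ for complete subjects, and the scores $Z_{1j}V_jG_j^+$ for subjects having only source $j$. Orthonormalizing the score matrix does not change the available fits. Up to an arbitrarily small error, the residual sum is

$$
\sum_j\left\{\|Z_{0j}-UU'Z_{0j}V_jV_j'\|_F^2+\|Z_{1j}(I-V_jV_j')\|_F^2\right\}
\le\|(I-UU')Z_0\|_F^2+\sum_j\|Z_j(I-V_jV_j')\|_F^2 .
$$

Any feasible $F$ fits $Z_0$, and also each $Z_j$, by a matrix of rank at most $M$. By the Eckart–Young theorem, each of the two terms on the right is at most $\phi_1^*$. ∎

## References

Bai, J. and Ng, S. (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *Journal of the American Statistical Association* **116**, 1746–1763.

Buck, S. F. (1960). A method of estimation of missing values in multivariate data suitable for use with an electronic computer. *Journal of the Royal Statistical Society, Series B* **22**, 302–306.

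Chawin, D. and Haviv, I. (2025). New hardness results for low-rank matrix completion. arXiv:2506.18440.

Choi, J. Y., Hwang, H., Yamamoto, M., Jung, K. and Woodward, T. S. (2017). A unified approach to functional principal component analysis and functional multiple-set canonical correlation. *Psychometrika* **82**, 427–441.

De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications* **21**, 1253–1278.

Fellows, M. R., Hermelin, D., Rosamond, F. and Vialette, S. (2009). On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science* **410**, 53–61.

Gelfand, I. M. and Ponomarev, V. A. (1972). Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloquia Mathematica Societatis János Bolyai* **5**, 163–237.

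Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications* **32**, 1149–1165.

Hardt, M., Meka, R., Raghavendra, P. and Weitz, B. (2014). Computational limits for matrix completion. *Conference on Learning Theory*. arXiv:1402.2331.

Hwang, H., Jung, K., Takane, Y. and Woodward, T. S. (2013). A unified approach to multiple-set canonical correlation analysis and principal components analysis. *British Journal of Mathematical and Statistical Psychology* **66**, 308–321.

Jiang, X., Du, X., Ren, Y., Lin, J. and The Alzheimer's Disease Neuroimaging Initiative (preprint). Component-based regression for hybrid data. *Statistica Sinica*, doi:10.5705/ss.202023.0186.

Lai, Z., Lim, L.-H. and Ye, K. (2024). Grassmannian optimization is NP-hard. arXiv:2406.19377.

Musco, C., Musco, C. and Woodruff, D. P. (2021). Simple heuristics yield provable algorithms for masked low-rank approximation. *Innovations in Theoretical Computer Science*. arXiv:1904.09841.

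Razenshteyn, I., Song, Z. and Woodruff, D. P. (2016). Weighted low rank approximations with provable guarantees. *ACM Symposium on Theory of Computing*, 250–263.

Reineke, M. (2013). Every projective variety is a quiver Grassmannian. *Algebras and Representation Theory* **16**, 1313–1314.

Tillmann, A. M. and Pfetsch, M. E. (2014). The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. *IEEE Transactions on Information Theory* **60**, 1248–1259.

van de Velden, M. and Bijmolt, T. H. A. (2006). Generalized canonical correlation analysis of matrices with missing rows: a simulation study. *Psychometrika* **71**, 323–331.

Woodruff, D. P. and Yasuda, T. (2024). Reweighted solutions for weighted low rank approximation. arXiv:2406.02431.

Xue, F. and Qu, A. (2021). Integrating multisource block-wise missing data in model selection. *Journal of the American Statistical Association* **116**, 1914–1927.
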